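# AN INEXACT INTERIOR POINT METHOD WITH ADDITIVE FIRST-ORDER AND BARRIER COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a convex function, accessed only through gradients, subgradients or unbiased estimates of them, over a set with a $\nu$-self-concordant barrier. We present an interior point method that factorizes only constraint preconditioners, in which a fixed matrix replaces the Hessian of the objective. The method reaches accuracy $\epsilon$ with a number $N$ of oracle calls that is optimal up to a constant factor and an additive logarithmic term. However large $N$ is, it needs only $O(\sqrt\nu\log(1/\epsilon))$ barrier evaluations and factorizations, and $N+O(\sqrt\nu\log(1/\epsilon))$ solves. The first-order cost and the interior point cost thus add instead of multiplying. We prove an analogous result for Lipschitz monotone variational inequalities. The analysis assumes exact arithmetic, known problem constants, an interior starting point, and an objective or operator defined on the whole affine space of the equality constraints. For stochastic oracles the bounds hold in expectation.

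**Key words.** inexact interior point methods, constraint preconditioners, accelerated gradient methods, self-concordant barriers, monotone variational inequalities.

## 1. Introduction

Inexact Interior Point (IP) methods for convex quadratic programming often leave the Hessian $H$ of the objective out of the matrix to be factorized. A simpler matrix $D$ takes its place, the constraints and the barrier terms are kept, and a Krylov method compensates for the difference. The resulting matrix is a *constraint preconditioner* [3, 9]. Morini and Simoncini [13] analyze the accuracy of inexact steps near a nondegenerate solution. They compare the block-wise and element-wise recovery of the multipliers, and show that the ill-conditioning of this preconditioner is structured. Their analysis concerns one late step, and leaves aside the total price of not factorizing $H$.

The standard estimates for that price are products. An inexact IP method takes $O(\sqrt n\log(1/\epsilon))$ steps [8]. Up to logarithms, each step takes $O(\sqrt\kappa)$ conjugate gradient iterations, where $\kappa$ is the condition number of $H$ relative to $D$. One can also nest the two methods in the opposite order, which makes sense for any convex objective. An optimal first-order method takes $N$ steps, and each requires a projection onto the feasible set, possibly inexact [20]. If the set has a $\nu$-self-concordant barrier, path following computes each projection with $O(\sqrt\nu\log(1/\epsilon))$ factorizations. The first nesting multiplies the work on the objective by the IP iteration count, and the second multiplies the number of factorizations by $N$.

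This work shows that neither product is necessary. Let $R$ bound the distance from the starting point to a solution. Under Assumptions 2.1 and 2.2 below, Theorem 5.3 gives one algorithm with the following numbers of oracle calls, up to an additive logarithmic term. The last line is Theorem 6.2, which uses a variant of the algorithm.

| problem | oracle calls $N$ |
|---|---|
| $L$-smooth convex | $O(\sqrt{LR^2/\epsilon})$ |
| $L$-smooth, $\gamma$-strongly convex | $O(\sqrt{L/\gamma}\,\log(2+\gamma R^2/\epsilon))$ |
| $M$-Lipschitz convex, gradient noise $\sigma$ | $O((M^2+\sigma^2)R^2/\epsilon^2)$ |
| $L$-Lipschitz monotone operator | $O(LR^2/\epsilon)$ |

In high dimension these orders cannot be improved, even if exact projections are free [14, 19]. In every case the number of barrier evaluations and factorizations is $O(\sqrt\nu\log(1/\epsilon))$, in expectation when there is noise. This is the classical bound for a single *linear* objective [17], and the other problem constants enter it only through the logarithm. Each oracle call costs one further solve with an existing factorization. No nondegeneracy or strict complementarity is required. The oracle may, however, be called at points that satisfy only the equality constraints.

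Two ingredients give the result. First, the barrier enters the accelerated iteration through the *increments* of its gradient, so that it acts as a friction. The whole trajectory then has length $O(\sqrt\nu\log(1/\epsilon))$ in the barrier metric, regardless of the number of steps. Second, the multiplier is recovered block-wise. Its discrepancy from the element-wise value is removed at a rate proportional to the distance travelled, so that one factorization serves for a fixed length of trajectory.

Several earlier methods economize on the treatment of the constraints. Conditional gradient sliding keeps the optimal gradient count for smooth objectives with $O(1/\epsilon)$ linear minimizations [11]. For nonsmooth objectives, $O(1/\epsilon)$ projections suffice [22]. The methods in [12] and [21] avoid nearly all projections, but their oracle counts depend polynomially on a regularity constant of the feasible set. Proximal path following needs $O(\sqrt\nu\log(1/\epsilon))$ subproblems, each of which contains the whole objective [23]. Barriers serve as proximal functions in [5, 16]. The closest work in spirit is that of Gatmiry and Mhammedi [6], who reuse inverse barrier Hessians in online optimization; their bound on the number of inversions grows with the number of rounds. We have not found the additive bound in the literature.

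The friction we use is a discrete form of Hessian-driven damping [1], applied to only one of two potentials as in [2]. The treatment of the objective follows the standard analysis of accelerated methods [7, 10, 15]. The operator step is an anchored extragradient step [24], in the composite form of [4]. Measuring IP work by Riemannian length goes back to [18]. What is new here is the length bound for these accelerated trajectories, together with the procedure that turns it into a count of factorizations.

The paper proceeds as follows. Section 2 states the assumptions and the properties of barriers that we need. Section 3 presents the inexact barrier step, and Section 4 uses it to compute a starting point. Sections 5 and 6 treat convex minimization and variational inequalities. Section 7 specializes the results to quadratic and semidefinite programming, and Section 8 concludes.

**Notation.** The matrix $J\in\mathbb R^{m\times n}$ has full row rank, with $m=0$ allowed. We set $\mathcal A=\{x: Jx=d\}$ and $V=\mathrm{null}(J)$. The matrix $D$ is symmetric positive definite, and $\|v\|=(v^TDv)^{1/2}$. For a barrier $\phi$ we write $\|v\|_x=(v^T\nabla^2\phi(x)v)^{1/2}$. Dual norms are taken over $V$; for instance $\|g\|_*=\max\{g^Tv: v\in V,\ \|v\|\le1\}$, and likewise for $\|g\|_x^*$. We write $g\simeq g'$ if $g^Tv=g'^Tv$ for all $v\in V$. The *length* of a polygonal path $x(\tau)$ is $\int\|\dot x(\tau)\|_{x(\tau)}\,d\tau$. The symbol $O(\cdot)$ hides only absolute constants in the numbered statements.

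## 2. Preliminaries

We consider the problem

$$f^*=\min_{x\in K} f(x), \tag{2.1}$$

under the following hypotheses on the feasible set and on the objective.

**ASSUMPTION 2.1.**

- **A1.1** The function $\phi$ is a $\nu$-self-concordant barrier, $\nu\ge1$, with open convex domain $\Omega\subset\mathbb R^n$ and with Hessian positive definite on $V$. The set $K$ is the closure of $K^\circ=\Omega\cap\mathcal A$.
- **A1.2** A point $w\in K^\circ$ and scalars $0<R_0\le R$ are known such that $\{x\in\mathcal A:\|x-w\|\le R_0\}\subset K$, and the problem has a solution $x^*$ with $\|x^*-w\|\le R$.

**ASSUMPTION 2.2.** Nonnegative scalars $L,M,\gamma,\sigma,G$ with the following properties are known.

- **A2.1** The function $f$ is defined on $\mathcal A$ and has subgradients $f'(y)$ such that $\|f'(w)\|_*\le G$ and
$$0\le f(x)-f(y)-f'(y)^T(x-y)\le \tfrac L2\|x-y\|^2+M\|x-y\|,\qquad x,y\in\mathcal A .$$
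- **A2.2** For all $x\in K$, $f(x)-f^*\ge\frac\gamma2\|x-x^*\|^2$.
- **A2.3** An oracle call at $y\in\mathcal A$ returns $g=f'(y)+\xi$. Conditionally on the past, $\mathbb E\,\xi=0$ and $\mathbb E\|\xi\|_*^2\le\sigma^2$.

Condition A2.1 covers smooth functions ($M=0$), Lipschitz functions ($L=0$) and their sums. Condition A2.2 is void for $\gamma=0$, and it holds if $f$ is $\gamma$-strongly convex.

We set $\Gamma=(2G+M)R+(2L+\gamma)R^2$. Given a tolerance $0<\epsilon\le\Gamma$, we define

$$\Lambda=5+\Big\lceil\log_2\frac\Gamma\epsilon\Big\rceil,\qquad \Lambda_0=\Big\lceil\log_2\frac R{R_0}\Big\rceil,\qquad \beta=\frac{R^2}{\nu\Lambda},\qquad N_B=170\sqrt\nu\,(\Lambda+\Lambda_0). \tag{2.2}$$

A *barrier evaluation* computes $\nabla\phi$ and $\nabla^2\phi$ at one point. A *factorization* is that of a constraint preconditioner

$$P(\bar x,\rho)=\begin{bmatrix}\rho D+\nabla^2\phi(\bar x)&J^T\\ J&0\end{bmatrix},\qquad \bar x\in K^\circ,\quad\rho>0. \tag{2.3}$$

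A *solve* with right-hand side $(b,0)$ returns the vector $v\in V$ such that $(\rho D+\nabla^2\phi(\bar x))v\simeq b$.

The following properties of barriers are standard.

**LEMMA 2.1.** *Let $x,x'\in K^\circ$, $u\in K$, $v\in V$ and $s=\|x'-x\|_x$. Then*

$$\|\nabla\phi(x)\|_x^*\le\sqrt\nu,\qquad \nabla\phi(x)^T(u-x)\le\nu, \tag{2.4}$$

$$\phi(x')\ge\phi(x)+\nabla\phi(x)^T(x'-x)+s-\ln(1+s),\qquad (\nabla\phi(x')-\nabla\phi(x))^T(x'-x)\ge\frac{s^2}{1+s}. \tag{2.5}$$

*Every $x'\in\mathcal A$ with $s=\|x'-x\|_x<1$ belongs to $K^\circ$ and satisfies*

$$(1-s)\|v\|_x\le\|v\|_{x'}\le\frac{\|v\|_x}{1-s},\qquad \|\nabla\phi(x')-\nabla\phi(x)-\nabla^2\phi(x)(x'-x)\|_x^*\le\frac{s^2}{1-s}. \tag{2.6}$$

*Proof.* See [15, Sections 4.1 and 4.2], applied to the restriction of $\phi$ to $\mathcal A$. The last bound follows by integrating the Hessian bounds along the segment from $x$ to $x'$. □

Our method carries a vector $q$ that approximates the barrier gradient. We call $q$ *admissible* at $x$ if $\|q-\nabla\phi(x)\|_x^*\le1$.

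**LEMMA 2.2.** *Let $q$ be admissible at $x\in K^\circ$. Then*

*i) $q^T(u-x)\le4\nu$ for all $u\in K$;*

*ii) $q^T(x'-x)\le2\sqrt\nu\,\ell$ if $x$ is joined to $x'$ by a polygonal path in $K^\circ$ of length $\ell$.*

*Proof.* i) Let $v=u-x$, $s=\|v\|_x$ and $x'=x+v/2\in K^\circ$. By (2.4), $\nabla\phi(x')^Tv\le2\nu$. By (2.5), $(\nabla\phi(x')-\nabla\phi(x))^Tv\ge s^2/(2+s)\ge s-2$. Hence $q^Tv\le\nabla\phi(x)^Tv+s\le2\nu+2\le4\nu$.

ii) Parametrize the path by its length $\tau\in[0,\ell]$. By (2.6), the function $\tau\mapsto\ln\|v\|_{x(\tau)}$ is 1-Lipschitz for each fixed nonzero $v\in V$. Thus $\|\dot x(\tau)\|_x\le\exp(\tau)$, and $s=\|x'-x\|_x$ satisfies $\ln(1+s)\le\ell$. Moreover, (2.4) gives $\phi(x')-\phi(x)\le\sqrt\nu\,\ell$. Using (2.5),

$$q^T(x'-x)\le\nabla\phi(x)^T(x'-x)+s\le\phi(x')-\phi(x)+\ln(1+s)\le(\sqrt\nu+1)\ell .\qquad\square$$

By part i), for $u\in K$ and admissible $q$ we have

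$$\Psi_u(x,q)\stackrel{\rm def}{=}q^T(x-u)+4\nu\ \ge\ 0 . \tag{2.7}$$

## 3. Inexact solution of the barrier subproblem

The algorithms below interact with the constraints through a single operation. Given $\rho>0$ and $b\in\mathbb R^n$, the current pair $(x,q)$ is replaced by $(x^+,q^+)=(x+\Delta x,q+\Delta q)$ with $\Delta x\in V$ and

$$\Delta q+\rho D\,\Delta x=b . \tag{3.1}$$

Requiring $q^+\simeq\nabla\phi(x^+)$ would make this a nonlinear barrier subproblem. We enforce (3.1) exactly and only keep $q^+$ admissible. In the terminology of [13], the multiplier is recovered block-wise from the linear equation, whereas $\nabla\phi(x^+)$ is its element-wise value.

Between calls the procedure stores $x$, $q$, an anchor $\bar x$ with $B=\nabla^2\phi(\bar x)$, a residual $r$, and a counter $t\in[0,1)$. Before the first call, $x=\bar x=w$, $q=\nabla\phi(w)$, $r=0$ and $t=0$.

**PROCEDURE 3.1** (STEP$(\rho,b)$). Set $\tau=1$ and repeat the following *pass* until $\tau=0$.

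1. If no factorization is available, or if $\rho$ has changed or the anchor has been reset since the last one, factorize $P(\bar x,\rho)$ and compute $v_r\in V$ with $(\rho D+B)v_r\simeq r$.
2. Compute $v\in V$ with $(\rho D+B)v\simeq b$.
3. Let $\theta$ be the largest number in $(0,\tau]$ such that $\alpha=10\,\theta\|v\|_{\bar x}\le1-t$.
4. Set $\delta x=\theta v-\alpha v_r$ and $\delta q=\theta b-\rho D\,\delta x$. Replace $(x,q,t,\tau)$ by $(x+\delta x,\ q+\delta q,\ t+\alpha,\ \tau-\theta)$.
5. If $t=1$, reset the anchor: $\bar x=x$, $B=\nabla^2\phi(x)$, $r=\nabla\phi(x)-q$, $t=0$.

Since $\|v\|_{\bar x}^2=b^Tv-\rho\|v\|^2$, the remaining work of a pass consists of $O(1)$ products with $D$ and vector operations. Note that a pass removes only the fraction $\alpha$ of the residual, and that $\alpha$ is proportional to the size of the step. The correction therefore never dominates the step, however short the step is.

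**LEMMA 3.2.** *Suppose that Assumption 2.1 holds. After every pass, $x\in K^\circ$, the vector $q$ is admissible at $x$, and*

$$q\simeq\nabla\phi(\bar x)+B(x-\bar x)-(1-t)r,\qquad \|x-\bar x\|_{\bar x}\le0.12\,t,\qquad \|r\|_{\bar x}^*\le0.02 . \tag{3.2}$$

*The segment traversed in a pass lies in $K^\circ$, and its length $\ell$ satisfies*

$$\alpha\le15\,\ell,\qquad \delta q^T\delta x\ge\tfrac12\ell^2 . \tag{3.3}$$

*Proof.* Conditions (3.2) hold initially. Assume that they hold before a pass. From $\|v_r\|_{\bar x}^2\le v_r^T(\rho D+B)v_r=r^Tv_r$ we get $\|v_r\|_{\bar x}\le0.02$. Since $\theta\|v\|_{\bar x}=0.1\alpha$,

$$0.08\,\alpha\le\|\delta x\|_{\bar x}\le0.12\,\alpha . \tag{3.4}$$

Moreover, $\theta b\simeq(\rho D+B)(\delta x+\alpha v_r)$, so that

$$\delta q\simeq B\,\delta x+\alpha r . \tag{3.5}$$

Thus (3.2) holds after step 4, and the segment stays within distance $0.12$ of $\bar x$ in the norm $\|\cdot\|_{\bar x}$. By Lemma 2.1 it lies in $K^\circ$, and

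$$\|q-\nabla\phi(x)\|_x^*\le\frac1{0.88}\Big(\frac{0.12^2}{0.88}+0.02\,(1-t)\Big).$$

The right-hand side is less than $1$, so $q$ is admissible. For $t=1$ it is less than $0.02$, so step 5 preserves (3.2).

By (2.6), $0.88\,\|\delta x\|_{\bar x}\le\ell\le\|\delta x\|_{\bar x}/0.88$. With (3.4), this gives $\alpha\le15\ell$. Finally, (3.5) and (3.4) yield

$$\delta q^T\delta x\ge\|\delta x\|_{\bar x}^2-0.02\,\alpha\|\delta x\|_{\bar x}\ge\tfrac34\|\delta x\|_{\bar x}^2\ge\tfrac12\ell^2.\qquad\square$$

The second inequality in (3.3) extends to a whole call, and the first one converts length into work.

**PROPOSITION 3.3.** *Suppose that Assumption 2.1 holds. Every call to STEP terminates and satisfies (3.1). The length $\ell$ of the path traversed in the call satisfies*

$$\Delta q^T\Delta x\ge\tfrac12\ell^2 . \tag{3.6}$$

*Consider the first $k$ calls. Suppose that they use $k_\rho$ successive values of $\rho$ and have total length $\ell_{\rm tot}$. Then they require at most $1+15\ell_{\rm tot}$ barrier evaluations, $k_\rho+15\ell_{\rm tot}$ factorizations, and $k+k_\rho+30\ell_{\rm tot}$ solves.*

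*Proof.* Consider any initial sequence of passes of one call, indexed by $i$. Let $\Delta x=\sum_i\delta x_i$ and $\ell=\sum_i\ell_i$. We have $\theta_i>0$, $\sum_i\theta_i\le1$ and $\theta_ib=\delta q_i+\rho D\delta x_i$. By (3.3) and the Cauchy–Schwarz inequality,

$$b^T\Delta x=\sum_i\frac{\delta q_i^T\delta x_i+\rho\|\delta x_i\|^2}{\theta_i}\ \ge\ \tfrac12\ell^2+\rho\|\Delta x\|^2 . \tag{3.7}$$

In particular $\ell^2\le\|b\|_*^2/(2\rho)$.

Between two resets of the anchor, the values of $\alpha$ add up to one. By (3.3), the number of resets is thus at most $15$ times the length traversed since the first call. Every pass that does not end a call resets the anchor, so each call is finite. At its end $\sum_i\theta_i=1$, which gives (3.1). Then (3.7) gives (3.6).

The first $k$ calls contain at most $15\ell_{\rm tot}$ resets and $k+15\ell_{\rm tot}$ passes. Each pass and each factorization is accompanied by one solve. The counts follow. □

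The next inequality is the key to the analysis. It pairs the increment of $q$ with a point extrapolated *beyond* $x^+$.

**COROLLARY 3.4.** *Suppose that Assumption 2.1 holds, and consider a call to STEP of length $\ell$. For all $h\in(0,\frac12]$ and $u\in K$,*

$$\Delta q^T\Big(x+\frac{\Delta x}h-u\Big)\ \ge\ \Psi_u(x^+,q^+)-\Psi_u(x,q)+\frac{\ell^2}{8h}-8\nu h . \tag{3.8}$$

*Proof.* We have $\Psi_u(x^+,q^+)-\Psi_u(x,q)=\Delta q^T(x-u)+(q+\Delta q)^T\Delta x$. The left-hand side of (3.8) therefore exceeds this difference by

$$\Big(\frac1h-1\Big)\Delta q^T\Delta x-q^T\Delta x\ \ge\ \frac{\ell^2}{4h}-2\sqrt\nu\,\ell\ \ge\ \frac{\ell^2}{8h}-8\nu h .$$

The first inequality uses (3.6) and Lemma 2.2 ii), and the second is the arithmetic–geometric mean inequality. □

## 4. Computing the starting point

The given point $w$ may be close to the boundary of $K$. We first move it inward by the usual device of shrinking the initial barrier gradient. The *initial phase* consists of the calls

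$$\mathrm{STEP}\big(1/\beta,\ -2^{-i}\nabla\phi(w)\big),\qquad i=1,\dots,\Lambda_0 .$$

It does not involve the objective. We denote the resulting pair by $(x^0,q^0)$.

**PROPOSITION 4.1.** *Suppose that Assumption 2.1 holds, with the parameters in (2.2). The initial phase has total length at most $\sqrt{10\nu}\,\Lambda_0$, and $\|x^0-w\|\le R$. For all $u\in K$ with $\|u-w\|\le R$,*

$$\tfrac12\|x^0-u\|^2+\beta\,\Psi_u(x^0,q^0)\le2R^2 . \tag{4.1}$$

*Proof.* By (3.1), the pair obtained after $i$ calls satisfies

$$q+\beta^{-1}D(x-w)=2^{-i}\nabla\phi(w). \tag{4.2}$$

Multiplying by $x-w$ and using (2.4) and Lemma 2.2 i), we get $\|x-w\|^2\le5\beta\nu$. Since $\Lambda\ge5$, we have $5\beta\nu\le R^2$.

For two consecutive pairs, (4.2) gives $2q^+-q=-\beta^{-1}D(2\Delta x+x-w)$. Hence

$$\Delta q^T\Delta x=(2q^+-q)^T\Delta x+(q^+)^T(x-x^+)\le\frac{\|x-w\|^2}{8\beta}+4\nu\le5\nu .$$

By (3.6), each call has length at most $\sqrt{10\nu}$.

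The point $w+(R_0/R)(w-u)$ lies in $K$. Thus (2.4) gives $\nabla\phi(w)^T(w-u)\le\nu R/R_0$, and also $\nabla\phi(w)^T(x^0-w)\le\nu$. Using (4.2) with $i=\Lambda_0$,

$$\tfrac12\|x^0-u\|^2+\beta(q^0)^T(x^0-u)=\tfrac12\|w-u\|^2-\tfrac12\|w-x^0\|^2+\beta2^{-\Lambda_0}\nabla\phi(w)^T(x^0-u)\le\tfrac12R^2+2\beta\nu .$$

Adding $4\beta\nu$ and using $\beta\nu\le R^2/5$ gives (4.1). □

## 5. The inexact IP method for convex objectives

The method runs through $\Lambda$ stages, in each of which $\rho$ is constant. For $j\ge0$ we set

$$A_j=\frac{2^jR^2}\Gamma,\qquad \omega_j=1+\frac\gamma2(A_j-A_0),$$

and for $j<\Lambda$,

$$N_j=\left\lceil\max\left\{2,\ \sqrt{\frac{8LA_j}{\omega_j}},\ \frac{32(M^2+\sigma^2)A_j^2\,2^{(\Lambda-j)/2}}{\omega_jR^2}\right\}\right\rceil. \tag{5.1}$$

By (2.2),

$$\frac{32R^2}\epsilon\le A_\Lambda\le\frac{64R^2}\epsilon . \tag{5.2}$$

**ALGORITHM 5.1.** Perform the initial phase and set $z=x^0$. For $j=0,\dots,\Lambda-1$, do the following.

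1. Set $A=A_j$, $\omega=\omega_j$, $h=1/N_j$ and $\rho=\omega/(\beta h)$.
2. Repeat $N_j$ times:
   - (a) set $A^+=A/(1-h)$, $a=hA^+$ and $y=(1-h)x+hz$;
   - (b) call the oracle at $y$ to obtain $g$;
   - (c) call STEP$\big(\rho,\ \rho D(y-x)-(a/\beta)g\big)$ to obtain $(x^+,q^+)$;
   - (d) set $z^+=x+(x^+-x)/h$, and replace $(x,q,z,A)$ by $(x^+,q^+,z^+,A^+)$.
3. Replace $z$ by $(\omega_jz+\frac\gamma2A_jx)/\omega_{j+1}$.

Return $x$.

The points $y$ and $z$ belong to $\mathcal A$, and $x$ belongs to $K^\circ$. With $\Delta z=z^+-z$, we have $x^+=(1-h)x+hz^+$ and $x^+-y=h\Delta z$. Equation (3.1) becomes

$$\omega D\,\Delta z+a\,g+\beta\,\Delta q=0 . \tag{5.3}$$

Without the last term, this is an accelerated gradient step. The last term approximates $\beta\nabla^2\phi(x)\Delta x$ and is the friction mentioned in the introduction.

We measure progress by

$$E=A\,(f(x)-f^*)+\frac\omega2\|z-x^*\|^2+\beta\,\Psi_{x^*}(x,q),$$

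which is a sum of three nonnegative terms.

**LEMMA 5.2.** *Suppose that Assumptions 2.1 and 2.2 hold. An iteration of step 2 whose call to STEP has length $\ell$ satisfies*

$$E^++\frac{\beta\ell^2}{8h}\ \le\ E+8\beta\nu h+\frac{2a^2(M^2+\|\xi\|_*^2)}\omega-a\,\xi^T(z-x^*). \tag{5.4}$$

*The passage from the end of step 2 in stage $j$ to the parameters $A_{j+1},\omega_{j+1}$ and the new point $z$ does not increase $E$.*

*Proof.* For $N_j\ge2$ we have $\frac52\le(1-1/N_j)^{-N_j}\le4$. Thus $A^+\le4A_j$ throughout stage $j$, and (5.1) gives

$$a\le\frac{4A_j}{N_j},\qquad Lah\le\frac\omega2 . \tag{5.5}$$

Note that $A^+=A+a$ and $A^+(x^+-y)=A(x-y)+a(z^+-y)$. We use the upper bound in A2.1 at $x^+$, and the lower bound at $x$ and at $x^*$. This yields

$$A^+(f(x^+)-f^*)\le A(f(x)-f^*)+a\,f'(y)^T(z^+-x^*)+\frac{Lah}2\|\Delta z\|^2+aM\|\Delta z\| .$$

Since $f'(y)=g-\xi$, equation (5.3) gives

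$$a\,f'(y)^T(z^+-x^*)=\frac\omega2\Big(\|z-x^*\|^2-\|z^+-x^*\|^2-\|\Delta z\|^2\Big)-\beta\,\Delta q^T(z^+-x^*)-a\,\xi^T(z-x^*)-a\,\xi^T\Delta z .$$

As $z^+=x+\Delta x/h$, Corollary 3.4 applies to the term containing $\Delta q$. Together with (5.5), it gives

$$E^++\frac{\beta\ell^2}{8h}\le E+8\beta\nu h-\frac\omega4\|\Delta z\|^2+a(M+\|\xi\|_*)\|\Delta z\|-a\,\xi^T(z-x^*).$$

The two terms containing $\Delta z$ add up to at most $a^2(M+\|\xi\|_*)^2/\omega$. This proves (5.4).

At the end of step 2 we have $A\ge\frac52A_j=A_{j+1}+\frac12A_j$. Let $z'$ be the point computed in step 3, and recall that $\omega_{j+1}=\omega_j+\frac\gamma2A_j$. By A2.2 and the convexity of the squared norm,

$$\frac{A_j}2(f(x)-f^*)+\frac{\omega_j}2\|z-x^*\|^2\ge\frac{\gamma A_j}4\|x-x^*\|^2+\frac{\omega_j}2\|z-x^*\|^2\ge\frac{\omega_{j+1}}2\|z'-x^*\|^2 .$$

This proves the second claim. □

We can now prove the main result.

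**THEOREM 5.3.** *Let Assumptions 2.1 and 2.2 hold, and let $0<\epsilon\le\Gamma$. Algorithm 5.1 returns $x\in K^\circ$ with $\mathbb E[f(x)-f^*]\le\epsilon$ after*

$$N=O\left(\Lambda+\min\left\{\sqrt{\frac{LR^2}\epsilon},\ \sqrt{\frac L\gamma}\,\log\Big(2+\frac{\gamma R^2}\epsilon\Big)\right\}+(M^2+\sigma^2)\min\left\{\frac{R^2}{\epsilon^2},\ \frac1{\gamma\epsilon}\right\}\right) \tag{5.6}$$

*oracle calls, where the terms containing $\gamma$ are omitted if $\gamma=0$. The expected numbers of barrier evaluations and of factorizations are each at most*

$$N_B=O\Big(\sqrt\nu\,\log\frac{2\Gamma R}{\epsilon R_0}\Big),$$

*and the expected number of solves is at most $N+2N_B$. If $\sigma=0$, all these bounds are deterministic.*

*Proof.* Since $\|x^0-w\|\le R$ and $\|x^0-x^*\|\le2R$, condition A2.1 gives

$$f(x^0)-f^*\le f'(w)^T(x^0-x^*)+\tfrac L2R^2+MR\le\Gamma .$$

With (4.1) and $\omega_0=1$, the initial value of $E$ is at most $3R^2$.

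If $E$ is integrable, then $z$ is square integrable, and the last term of (5.4) is integrable with mean zero. By induction, this holds at every iteration. We take expectations in (5.4) and sum over all iterations $k$.

The values of $h$ add up to one in each stage, so the terms $8\beta\nu h$ add up to $8\beta\nu\Lambda=8R^2$. By (5.5) and (5.1), the expected contribution of the next term in stage $j$ is at most

$$\frac{32(M^2+\sigma^2)A_j^2}{N_j\,\omega_j}\le2^{(j-\Lambda)/2}R^2 ,$$

and these bounds add up to less than $3R^2$. Lemma 5.2 therefore yields

$$A_\Lambda\,\mathbb E[f(x)-f^*]+\frac\beta8\,\mathbb E\sum_k\frac{\ell_k^2}{h_k}\ \le\ 14R^2 . \tag{5.7}$$

The accuracy claim follows from (5.2).

Next, (5.7) and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_k\ell_k\le\Big(\sum_kh_k\Big)^{1/2}\Big(\mathbb E\sum_k\frac{\ell_k^2}{h_k}\Big)^{1/2}\le\sqrt{\Lambda\cdot112\,\nu\Lambda}\le11\sqrt\nu\,\Lambda . \tag{5.8}$$

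Including the initial phase, $\mathbb E\,\ell_{\rm tot}\le11\sqrt\nu(\Lambda+\Lambda_0)$. There are $N+\Lambda_0$ calls to STEP, with at most $\Lambda+1$ successive values of $\rho$. Proposition 3.3 then gives the bounds on barrier evaluations, factorizations and solves.

It remains to estimate $N=\sum_{j<\Lambda}N_j$. Since $\gamma A_0\le1$, we have $\omega_j\ge\max\{1,\gamma A_j/2\}$. Hence

$$N_j\le2+4\sqrt{L\min\{A_j,1/\gamma\}}+\frac{64(M^2+\sigma^2)}{R^2}\,2^{(\Lambda-j)/2}\min\{A_j^2,A_j/\gamma\}.$$

The sum of the square-root terms is $O(\sqrt{LA_\Lambda})$, as it is dominated by a geometric series. If $\gamma>0$, the stages with $\gamma A_j\le1$ contribute $O(\sqrt{L/\gamma})$, and there are $O(\log(2+\gamma A_\Lambda))$ other stages, each contributing $4\sqrt{L/\gamma}$. For the last term, we use

$$\sum_{j<\Lambda}2^{(\Lambda-j)/2}A_j^2\le A_\Lambda^2,\qquad \sum_{j<\Lambda}2^{(\Lambda-j)/2}A_j\le3A_\Lambda .$$

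Now (5.2) gives (5.6). □

**Remark 1.** Apart from the term $\Lambda$, the bound (5.6) is that of the optimal methods which project exactly at every step [7, 10]. The independence of $N_B$ from $N$ comes from the weight $1/h_k$ in (5.7). With unit weights, the argument in (5.8) would introduce a factor $\sqrt N$.

## 6. Monotone variational inequalities

The same procedure applies to the problem of finding $x^*\in K$ such that

$$F(x^*)^T(u-x^*)\ge0\qquad\text{for all }u\in K. \tag{6.1}$$

This includes smooth convex-concave saddle point problems over a product of barrier domains. In this section, the solution in A1.2 is a solution of (6.1), and Assumption 2.2 is replaced by the following one.

**ASSUMPTION 6.1.** The map $F:\mathcal A\to\mathbb R^n$ is monotone on $K$. Scalars $G$ and $L$ are known such that $\|F(w)\|_*\le G$ and $\|F(x)-F(y)\|_*\le L\|x-y\|$ for all $x,y\in\mathcal A$.

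We set $\Gamma=2GR+2LR^2$, keep (2.2) and $A_j=2^jR^2/\Gamma$, and factorize $\left[\begin{smallmatrix}D&J^T\\J&0\end{smallmatrix}\right]$ once.

**ALGORITHM 6.1.** Perform the initial phase, and set $z=x^0$ and $A=A_0$. For $j=0,\dots,\Lambda-1$, set

$$N_j=1+\lfloor5LA_j\rfloor,\qquad h=1-2^{-1/N_j},\qquad \rho=1/(\beta h),$$

and repeat $N_j$ times:

- (a) set $A^+=A/(1-h)$ and $y=(1-h)x+hz$;
- (b) call STEP$\big(\rho,\ \rho D(y-x)-(A^+F(y)-AF(x))/\beta\big)$ to obtain $(x^+,q^+)$;
- (c) compute $v_F\in V$ with $Dv_F\simeq A^+(F(x^+)-F(y))$;
- (d) set $z^+=x+(x^+-x)/h-v_F$, and replace $(x,q,z,A)$ by $(x^+,q^+,z^+,A^+)$.

Return $x$.

**THEOREM 6.2.** *Let Assumptions 2.1 and 6.1 hold, and let $0<\epsilon\le\Gamma$. Algorithm 6.1 returns $x\in K^\circ$ such that*

$$F(x)^T(x-u)\le\epsilon\qquad\text{for all }u\in K\text{ with }\|u-w\|\le R .$$

*It performs $N\le\Lambda+320LR^2/\epsilon$ iterations and evaluates $F$ at most $2N+1$ times. It requires at most $N_B$ barrier evaluations, $N_B$ factorizations and $2N+2N_B$ solves.*

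*Proof.* Stage $j$ takes $A$ from $A_j$ to $A_{j+1}$, and $h\le\min\{\frac12,(\ln2)/N_j\}$. Thus $LA^+h\le\frac13$ and $\sum_kh_k\le\Lambda$. The bound on $N$ follows from (5.2).

Fix $u\in K$ with $\|u-w\|\le R$, and define

$$E_u=A\,F(x)^T(x-u)+\tfrac12\|z-u\|^2+\beta\,\Psi_u(x,q).$$

Since $F(x^0)^T(x^0-u)\le2R(G+LR)=\Gamma$, the initial value of $E_u$ is at most $3R^2$.

Consider one iteration and let $\hat z=x+\Delta x/h$. Then $x^+-y=h(\hat z-z)=h(\Delta z+v_F)$, so that

$$\|v_F\|\le LA^+h\,\|\Delta z+v_F\|\le\tfrac13(\|\Delta z\|+\|v_F\|).$$

Hence $\|v_F\|\le\frac12\|\Delta z\|$, and

$$\tfrac12\|z^+-u\|^2-\tfrac12\|z-u\|^2=\Delta z^TD(\hat z-u)-\Delta z^TDv_F-\tfrac12\|\Delta z\|^2\le\Delta z^TD(\hat z-u). \tag{6.2}$$

By (3.1) and step (c),

$$D\Delta z\simeq-\big(A^+F(x^+)-AF(x)\big)-\beta\,\Delta q. \tag{6.3}$$

Since $A^+(\hat z-x^+)=A(\hat z-x)=(A/h)\Delta x$, we have

$$\big(A^+F(x^+)-AF(x)\big)^T(\hat z-u)=A^+F(x^+)^T(x^+-u)-AF(x)^T(x-u)+\frac Ah\big(F(x^+)-F(x)\big)^T\Delta x,$$

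and the last term is nonnegative by monotonicity. Combining this with (6.2), (6.3) and Corollary 3.4 gives

$$E_u^++\frac{\beta\ell^2}{8h}\le E_u+8\beta\nu h .$$

Summing over all iterations,

$$A_\Lambda F(x)^T(x-u)+\frac\beta8\sum_k\frac{\ell_k^2}{h_k}\le11R^2 .$$

The accuracy claim follows from (5.2). For $u=x^*$, the first term is nonnegative, because $F(x)^T(x-x^*)\ge F(x^*)^T(x-x^*)\ge0$. Therefore the bound in (5.8) holds again. Proposition 3.3 gives the counts, after adding the single factorization and the $N$ solves needed in step (c). □

If $K$ is contained in the ball of radius $R$ about $w$, the theorem bounds the usual gap function of (6.1).

## 7. Constraint preconditioners for quadratic and semidefinite programming

We return to the problems in [13], with $f(x)=c^Tx+\frac12x^THx$ and $H$ symmetric positive semidefinite.

For the constraints $Jx=d$, $x\ge0$, we take $\phi(x)=-\sum_i\ln x_i$, so that $\nu=n$. Let $X=\mathrm{diag}(\bar x)$, $\mu=1/\rho$ and $S=\mu X^{-1}$. Up to a scaling of its blocks, (2.3) is

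$$\begin{bmatrix}D+X^{-1}S&J^T\\J&0\end{bmatrix}.$$

For the constraints $Jx\ge d$, $x\ge0$, there are no equality constraints, so $V=\mathbb R^n$. The logarithmic barrier has $\nu=n+m$. Let $Z=\mathrm{diag}(J\bar x-d)$ and $Y=\mu Z^{-1}$. Then $D+\mu\nabla^2\phi(\bar x)$ is the Schur complement of the $(2,2)$ block in

$$\begin{bmatrix}D+X^{-1}S&J^T\\J&-Y^{-1}Z\end{bmatrix}.$$

If $H$ has a positive diagonal and $D=\mathrm{diag}(H)$, this is the preconditioner $P_C$ of [13, Section 7].

**COROLLARY 7.1.** *Let either quadratic program satisfy Assumption 2.1. Suppose that scalars $0<\gamma\le L$ are known with $\gamma\|v\|^2\le v^THv\le L\|v\|^2$ on $V$, and set $\kappa=L/\gamma$. For $0<\epsilon\le\Gamma$, a strictly feasible point with $f(x)-f^*\le\epsilon$ is computed with*

*i) $O(\sqrt\kappa\,\Lambda)$ products with $H$;*

*ii) $O(\sqrt\nu\,(\Lambda+\Lambda_0))$ factorizations of the constraint preconditioner;*

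*iii) $O(\sqrt\kappa\,\Lambda+\sqrt\nu\,(\Lambda+\Lambda_0))$ applications of it.*

*If only the upper bound on $H$ is available, the same holds with $\sqrt\kappa\,\Lambda$ replaced by $\Lambda+\sqrt{LR^2/\epsilon}$.*

*Proof.* Apply Theorem 5.3 with $M=\sigma=0$. Since $\gamma R^2\le\Gamma$, we have $\log(2+\gamma R^2/\epsilon)=O(\Lambda)$. □

Up to logarithmic factors, all the products with $H$ together thus cost as much as the standard conjugate gradient bound for one linear system.

**Remark 2.** Let $K$ consist of the positive semidefinite $p\times p$ matrices that satisfy $m\ge1$ linear equations. Take $\phi=-\ln\det$, so that $\nu=p$, and use the Frobenius norm. In the eigenbasis of the anchor, the operator $\rho I+\nabla^2\phi$ is diagonal. Counting an eigendecomposition as $O(p^3)$ operations, a factorization costs $O(mp^3+m^2p^2)$ and a solve costs $O(p^3+mp^2)$. Under Assumptions 2.1 and 2.2, the expected work outside the oracle is then

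$$O\Big(\sqrt p\,(\Lambda+\Lambda_0)(mp^3+m^2p^2)+N(p^3+mp^2)\Big).$$

If every projection is instead computed separately by path following, the first term is multiplied by $N$.

## 8. Conclusions

We have shown that an IP method can leave the objective out of all its factorizations at a purely additive cost. Under the stated assumptions, the objective or operator is queried as often as in an optimal first-order method, up to a constant factor and an additive logarithmic term. The barrier is evaluated, and the preconditioner factorized, as often as in classical path following for one linear objective.

The analysis is in exact arithmetic and uses known problem constants. It allows oracle calls outside $K$, and its numerical constants have not been optimized. We do not claim that the factor $\sqrt\nu$ is optimal for special sets: for linear programs, a constant reduction of the barrier parameter is now possible at about the cost of one matrix multiplication [25]. A rounding error analysis of Procedure 3.1, in the spirit of [13], remains open.
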